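\documentclass[11pt, letterpaper, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\kP}{\mathfrak{P}}
\newcommand{\kC}{\mathfrak{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cco}{\overline{\operatorname{co}}\,}

\title{Transport plans with nonconvex domain constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the existence of a transport plan with given marginals whose conditional laws lie in prescribed sets. Bayraktar, Zhang and Zhou characterized existence by a Strassen-type inequality when the constraint is convex and closed. First, we prove this characterization under a strictly weaker assumption, which requires neither property. We then consider an arbitrary constraint on the conditional laws of a martingale with absolutely continuous initial law. The inequality holds if and only if every uniform enlargement of the constraint is feasible, with the marginals and the martingale property kept exactly. We also obtain a necessary and sufficient condition for every open constraint. Finally, we consider martingales with bounded increments. On the line, trinomial models always suffice for an atomless initial law, and binomial models do not. In higher dimensions no fixed number of states suffices.
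\end{abstract}

\maketitle

\section{Introduction}

In robust finance, option prices determine the laws $\alpha$ and $\beta$ of an asset at two dates, and one looks for a martingale with these laws. By Strassen's theorem \cite{Strassen}, there is one exactly when $\alpha$ and $\beta$ are in convex order. To include further information, such as bounds on the volatility, Bayraktar, Zhang and Zhou \cite{BZZ} require the law of the path given $X_0=x$ to lie in a set $\Gamma(x)$. They assume that the admissible laws of $(X_0,X_T)$ with $X_0\sim\alpha$ form a convex and closed set. Their main result \cite[Theorem 2.1]{BZZ} states that $\beta$ is then an admissible terminal law if and only if
\begin{equation}\label{e0}
\int\inf_{Q\in\Gamma(x)}\E^Q[f(X_T)]\,\alpha(dx)\leq\beta(f)
\end{equation}
for all continuous $f$ of suitable growth.

The later results known to us come from weak optimal transport. The duality of Beiglb\"ock, Pammer, Riess and Schrott \cite[Theorem 2.5]{BPRS} covers constraints that are convex and closed for each $x$ separately, as does \cite[Theorem 3]{Strassen}. Convex moment constraints are studied in \cite{CMS}. For continuous nonconvex costs and atomless $\alpha$, Acciaio, Beiglb\"ock and Pammer \cite{ABP} show that convexifying the cost does not change the value, but this does not apply to hard constraints such as the martingale condition. Existence without convexity is obtained in \cite{BPRS,JP} in a larger class of plans, where the conditional law is itself drawn at random. For martingale couplings with finitely supported conditional laws and no domain constraint, see \cite{BJ} on the line and \cite{GKL,DM} in higher dimensions. A constrained two-point coupling of two uniform laws is constructed in \cite{BZ}.

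Our goal is to remove convexity without enlarging the class of plans. A bound on the number of states is not convex, and neither is the requirement that the conditional variance lie in one of two regimes. The difficulty is that \eqref{e0} only sees the closed convex hull of the constraint. Moreover, prescribing $\beta$ amounts to infinitely many equations, so Lyapunov's convexity theorem is not available.

We begin with Theorem~\ref{t1}, which contains \cite[Theorem 2.1]{BZZ}; see Remark~\ref{r1}. Roughly speaking, a law in the closed convex hull need not be admissible, provided it is a mixture of laws around which the constraint leaves some room. The same method identifies the meaning of \eqref{e0} for \emph{every} one-period martingale constraint, and characterizes feasibility for every open one; see Theorem~\ref{t2}. Closed nonconvex constraints that are met exactly are given in subsections~\ref{s:vol} and~\ref{s:cap}.

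We then turn to the bounded increments of \cite[Examples 2.1 and 2.2]{BZZ}, and allow at most $k\geq d+1$ states at each step in $\R^d$. Theorem~\ref{t3} shows that \eqref{e0} remains sufficient in general if and only if $d=1$ and $k\geq3$. In particular, convexity cannot simply be deleted from \cite[Theorem 2.1]{BZZ}.

The proofs use several earlier ideas. The removal of randomization goes back to \cite{DWW,Sudakov}, and sampling the nodes of a cubature formula to \cite{Hayakawa}. Plans with maximal conditional supports come from \cite{DT}, and linear programming on finite subsets of a plan from \cite{BJ,GKL}. The latter paper also relates martingale transport to Nikodym sets. We exclude such sets by a covering argument modelled on the use of Macbeath regions in \cite{ELR}. For the faces of a single convex function, a stronger conclusion is proved in \cite{CD}.

Section 2 contains the general result, its applications and its proof. Section 3 deals with bounded increments. The known facts on the convex case are proved in the appendix.

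\section{Result with two marginals}

As in \cite{BZZ}, $\X$ is a Polish space, $\Omega$ is one of the path spaces $\X^{N+1}$, $C[0,1]$, $D[0,1]$, $X$ is the canonical process, and $T$ is the terminal time. Fix a continuous function $H\geq1$ on $\X$. Let $\kP_H$ be the set of probability measures on $\X$ that integrate $H$, and let $\kC_H$ be the set of continuous $f$ with $f/H$ bounded. The topology generated by $\kC_H$ makes $\kP_H$ a Polish space, and is induced by the metric
$$\rho(\mu,\nu):=\sup\{\mu(H\psi)-\nu(H\psi):\ |\psi|\leq1,\ \operatorname{Lip}(\psi)\leq1\}.$$

Fix a probability measure $\alpha$ on $\X$ and $\beta\in\kP_H$. For each $x$, let $\Gamma(x)$ be a set of laws of paths starting from $x$. We assume that $\Gamma$ has an analytic graph and that
$$K(x):=\{Q\circ X_T^{-1}:\ Q\in\Gamma(x)\}\subset\kP_H.$$
Let $A$ and $B$ be the sets of laws on $\Omega$ with $X_0\sim\alpha$ and $X_T\sim\beta$, respectively. Let $C$ be the set of laws whose conditional law given $X_0$ lies in $\Gamma(X_0)$ a.s.

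Kernels are Borel, and $\alpha\kappa:=\int\kappa(x)\,\alpha(dx)$. Given sets $\Delta(x)\subset\kP_H$, a \emph{kernel of} $\Delta$ is a kernel with $\kappa(x)\in\Delta(x)$ $\alpha$-a.s. We call $\Delta$ \emph{feasible} if it has a kernel with $\alpha\kappa=\beta$. We write $\cco\Delta(x)$ for the closed convex hull in $\kP_H$, and
$$f^\Delta(x):=\inf_{\nu\in\Delta(x)}\nu(f),\qquad f^\Gamma:=f^K.$$
Whenever objects are chosen for each $x$ subject to analytic conditions, we use the Jankov--von Neumann theorem \cite[Theorem 18.1]{Kechris} and make the choice Borel by a change on a null set. In particular, $A\cap B\cap C\neq\emptyset$ if and only if $K$ is feasible.

\begin{definition}\label{d1}
A \emph{core} of $K$ consists of the following data.
\begin{itemize}
\item[(a)] An integer $m\geq0$, Borel maps $g,b:\X\to\R^m$, and a countable union $S\subset\X^2$ of Borel rectangles. Here $g/H$ is bounded, and $g$ is injective unless $m=0$. With $S_x$ the section of $S$ at $x$, put
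$$\cM(x):=\{\nu\in\kP_H:\ \nu(S_x)=1,\ \nu(g)=b(x)\}.$$
\item[(b)] Borel sets $E_j\subset\X$ and Borel maps $\phi_j:\X\to\R^{k_j}$ with $k_j\geq0$ and $|\phi_j|\leq H$, for $j\geq1$. They define the \emph{cells}
$$O_j(x):=\{\nu\in\cM(x):\ \nu(\phi_j)<0\text{ componentwise}\},\quad x\in E_j,$$
and $O_j(x):=\emptyset$ for $x\notin E_j$.
\end{itemize}
We require that $K(x)$ contain each $\nu\in O_j(x)$ that is carried by finitely many points $y$ whose vectors $(g(y),\phi_j(y))$ are affinely independent.
\end{definition}

The martingale condition corresponds to $g=b=\mathrm{id}$, and any open set $S$ is allowed. Let $L(\nu)$ be the smallest affine subspace of $\R^m$ that carries $\nu\circ g^{-1}$.

\begin{definition}\label{d2}
Let $\kappa$ be a kernel and $E:=\{x:\kappa(x)\notin K(x)\}$. We call $\kappa$ \emph{regular} for $K$ if $\alpha$ has no atom in $E$, and $K$ has a core such that
\begin{itemize}
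\item[(i)] for $\alpha$-a.e.\ $x\in E$, $\kappa(x)$ is a countable convex combination of elements of $\bigcup_jO_j(x)$;
\item[(ii)] the restriction of $\alpha$ to $\{x\in E:\ 0<\dim L(\kappa(x))<m\}$ has an absolutely continuous image under $b$.
\end{itemize}
\end{definition}

Condition (ii) is void for $m\leq1$. Our main result is the following.

\begin{theorem}\label{t1}
Assume that every kernel of $\cco K$ is regular for $K$. Then
\begin{equation}\label{e1}
A\cap B\cap C\neq\emptyset\ \Longleftrightarrow\ \alpha(f^\Gamma)\leq\beta(f),\ \forall\,f\in\kC_H.
\end{equation}
\end{theorem}

The proof is given in subsection~\ref{s:proof}. It combines the next proposition with a lemma on the convex case, which is essentially known \cite{Strassen,BPRS}.

\begin{proposition}\label{p1}
Let $K$ have an analytic graph. If $\alpha\kappa=\beta$ for a kernel $\kappa$ that is regular for $K$, then $K$ is feasible.
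\end{proposition}

\begin{lemma}\label{l1}
Let $\Delta$ have an analytic graph in $\X\times\kP_H$.
\begin{itemize}
\item[(i)] $\cco\Delta$ is feasible if and only if $\alpha(f^\Delta)\leq\beta(f)$ for all $f\in\kC_H$.
\item[(ii)] Each element of $\cco\Delta(x)$ is the barycenter of a probability measure on the closure of $\Delta(x)$.
\end{itemize}
\end{lemma}

\begin{remark}\label{r1}
Let $G$ be a continuous weight, bounded away from $0$, with $\alpha(G)<\infty$, and let $J=G\oplus H$. The assumption of \cite[Theorem 2.1]{BZZ} is that the plans $\alpha\otimes\kappa$, with $\kappa$ a kernel of $K$, form a convex and closed subset of $\kP_J$. This implies our assumption.

Indeed, let $\kappa$ be a kernel of $\cco K$. Choose $\kappa_n(x)$ within distance $1/n$ of $\kappa(x)$ and equal to an arithmetic mean of $N_n(x)$ elements of $K(x)$. Outside a set of arbitrarily small measure, $\kappa(\cdot)(H)$ and each $N_n$ are bounded. By repeating terms we may take each $N_n$ constant there. On the exceptional set, replace all these kernels by one fixed kernel of $K$. By convexity the modified $\kappa_n$ are kernels of $K$, and by closedness so is the modified $\kappa$. Hence $\alpha(E)=0$, and $\kappa$ is regular with empty cells.
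\end{remark}

\begin{remark}[\textbf{Financial interpretation}]
A kernel of $\cco K$ describes a market in which the transition law is drawn at time $0$ by an extra random factor, such as a volatility regime. Proposition~\ref{p1} removes this factor without changing the price of any vanilla option.
\end{remark}

\begin{remark}[\textbf{Multiple marginals}]
The pasting argument of \cite[Theorem 3.1]{BZZ} uses only the equivalence \eqref{e1} on each time interval. That theorem therefore holds under the assumption of Theorem~\ref{t1} on each interval.
\end{remark}

\subsection{Application to arbitrary martingale constraints}

Let $\X=\R^d$, $\Omega=\X^2$ and $H(y)\geq|y|$, and let $\cM(x)$ be the set of $\nu\in\kP_H$ with mean $x$.

\begin{theorem}\label{t2}
Let $\alpha$ be atomless if $d=1$, and absolutely continuous if $d\geq2$.
\begin{itemize}
\item[(i)] Let $K(x)\subset\cM(x)$ be any constraint with an analytic graph, and put $K^\eps(x):=\{\nu\in\cM(x):\rho(\nu,K(x))<\eps\}$. Then
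$$K^\eps\text{ is feasible for all }\eps>0\ \Longleftrightarrow\ \alpha(f^K)\leq\beta(f),\ \forall\,f\in\kC_H.$$
\item[(ii)] Let $U\subset\X\times\kP_H$ be open and $K(x)=\{\nu\in\cM(x):(x,\nu)\in U\}$. For a Borel function $\eta>0$ on $\X$, put
$$K_\eta(x):=\{\nu\in\cM(x):\ \operatorname{dist}((x,\nu),U^c)\geq\eta(x)\}.$$
Then $K$ is feasible if and only if there is an $\eta$ such that $\alpha(f^{K_\eta})\leq\beta(f)$ for all $f\in\kC_H$.
\end{itemize}
\end{theorem}

\begin{proof}
We take $g=b=\mathrm{id}$ and $S=\X^2$, so that only Definition~\ref{d2}(i) has to be checked. The space $\kP_H$ has a countable base of sets $U_j=\{\nu:\nu(\phi_j)<0\}$, with $\phi_j$ vector-valued, continuous and $|\phi_j|\leq H$. A barycenter in $\kP_H$ of a measure on a cell belongs to that cell. By Lemma~\ref{l1}(ii), if the cells cover a closed set, then every element of its closed convex hull is a countable convex combination of elements of the cells.

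(i) ``$\Longleftarrow$''. Keep the $U_j$ of diameter less than $\eps$. Let $E_j$ be a Borel subset of the analytic set $\{x:U_j\cap K(x)\neq\emptyset\}$ with the same measure. The resulting cells lie in $K^\eps(x)$, and they cover the closure of $K(x)$ for a.e.\ $x$. Thus the kernel given by Lemma~\ref{l1}(i) is regular for $K^\eps$, and Proposition~\ref{p1} applies.

``$\Longrightarrow$''. Let $\kappa$ be a kernel of $K^\eps$ with $\alpha\kappa=\beta$. Choose a kernel $\kappa_\eps$ of $K$ with $\rho(\kappa_\eps,\kappa)<\eps$ a.s. Then $\rho(\alpha\kappa_\eps,\beta)\leq\eps$, so $\alpha(f^K)\leq\alpha\kappa_\eps(f)\to\beta(f)$.

(ii) If $\kappa$ is a kernel of $K$ with $\alpha\kappa=\beta$, take $\eta(x)=1\wedge\operatorname{dist}((x,\kappa(x)),U^c)$. Conversely, write $U=\bigcup_jE_j\times U_j$ with $E_j$ open. The resulting cells lie in $K(x)$ and cover the closed set $K_\eta(x)$. We conclude as in (i).
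\end{proof}

With $m=0$, the same proof gives Theorem~\ref{t2} without the martingale condition, on any Polish space and for any atomless $\alpha$. With the martingale condition, absolute continuity cannot be replaced by a condition on the dimension of $\alpha$.

\begin{example}
Let $\xi_1$ be uniform on $[0,1]$, and let the $n$th binary digit of $\xi_2$ be the $2^n$th digit of $\xi_1$. The law $\alpha$ of $(\xi_1,\xi_2)$ gives mass at most $n4^{-n}$ to each dyadic square of side $2^{-n}$. Let $K(x)=\{\delta_x,\frac12(\delta_{x-e_2}+\delta_{x+e_2})\}$, let $\kappa(x)$ be the midpoint of these two laws, and let $\beta=\alpha\kappa$. The inequality in (i) holds. The first coordinate has the same law under $\alpha$ and $\beta$, so it does not move under any martingale coupling. Since it determines $X_0$, the only martingale coupling is $\alpha\otimes\kappa$. Hence $K^\eps$ is not feasible for small $\eps$.
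\end{example}

\subsection{Example of volatility uncertainty}\label{s:vol}

Let $\X=\R$, $\Omega=\X^2$, $m\geq1$, $g(y)=(y,\dots,y^m)$ and $H(y)=1+|y|^m$. Let $D(x)\subset\R^m$ be closed and convex, with a Borel graph, and
$$K(x):=\{\nu:\ \nu(g)\in D(x),\ \nu\text{ is carried by at most }m+1\text{ points}\}.$$
For $m=2$ and $D(x)=\{x\}\times[x^2+\underline\sigma^2,x^2+\overline\sigma^2]$, these are the trinomial martingale models with conditional variance in $[\underline\sigma^2,\overline\sigma^2]$. If $0\leq\underline\sigma\leq\overline\sigma$ and $\overline\sigma>0$, this constraint is not convex.

\begin{proposition}
In this example, \eqref{e1} holds for every atomless $\alpha$.
\end{proposition}

\begin{proof}
Let $\kappa$ be a kernel of $\cco K$. Then $b(x):=\kappa(x)(g)\in D(x)$ a.s., so $S=\X^2$ and the single cell $\cM(x)$ form a core. If $\kappa(x)\notin K(x)$, its support has more than $m+1$ points, and $L(\kappa(x))=\R^m$ by Vandermonde's determinant. Thus $\kappa$ is regular.
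\end{proof}

\subsection{Example with a capacity bound}\label{s:cap}

A capacity bound in the dual inequality lets us meet arbitrary closed moment constraints on arbitrary Borel domains. For instance, the conditional covariance of a martingale may be confined to a finite set. Let $\X$ be Polish, and let $D(x)\subset\R^n$ be closed, with a Borel graph. Let $\lambda$ be a probability measure on $\X$, and let $a:\X^2\to[0,\infty)$ and $h:\X^2\to\R^n$ be Borel, with $\int(H(y)+|h(x,y)|)a(x,y)\lambda(dy)<\infty$ for each $x$. Put
$$\Delta(x):=\{\nu\in\kP_H:\ \nu\leq a(x,\cdot)\lambda,\ \nu(h(x,\cdot))\in D(x)\}.$$

\begin{proposition}
If $\alpha$ is atomless and $\alpha(f^\Delta)\leq\beta(f)$ for all $f\in\kC_H$, then $\alpha$ and $\beta$ have a coupling with $a(X_0,X_1)>0$ and $\E[h(X_0,X_1)|X_0]\in D(X_0)$ a.s.
\end{proposition}

\begin{proof}
On $\{\nu\leq a(x,\cdot)\lambda\}$, weak convergence is weak* convergence of the densities in $L^\infty(a(x,\cdot)\lambda)$. Hence $\Delta(x)$ is closed. Lemma~\ref{l1} gives a kernel with $\nu(x,u)\in\Delta(x)$ a.e.\ and $\beta=\int\!\int_0^1\nu(x,u)\,du\,\alpha(dx)$. Apply Proposition~\ref{p:pure} below with $L$ constant, the function $h(x,y)-\nu(x,u)(h(x,\cdot))$, and $W=\{\nu(x,u)\in\Delta(x),\ a(x,y)>0\}$.
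\end{proof}

The capacity bound itself is not preserved here, since the conditional laws obtained are finitely supported.

\subsection{Removing randomization}

In this subsection, $L$ is a Borel map from $\X$ to a Polish space such that the conditional laws of $\alpha$ given $L$ are a.s.\ atomless.

\begin{lemma}\label{l:map}
Let $Z$ be Polish and let $\pi=\alpha\otimes\kappa$ be a probability measure on $\X\times Z$, with $\kappa(x)\ll\lambda(L(x))$ a.s.\ for some kernel $\lambda$. Let $W$ be a Borel set with $\pi(W)=1$. Let $w_0,w_1,\dots$ be bounded Borel functions on $\X\times Z$ such that $w_i(\cdot,z)=0$ for $i>n(z)$, where $n$ is finite and Borel. Then there is a Borel map $\zeta:\X\to Z$ with $(x,\zeta(x))\in W$ a.s.\ and
\begin{equation}\label{e:mom}
\int\psi(\zeta(x))\,w_i(x,\zeta(x))\,\alpha(dx)=\int\psi(z)\,w_i(x,z)\,d\pi
\end{equation}
for all $i$ and all bounded Borel $\psi$.
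\end{lemma}

\begin{proof}
\emph{Step 1.} Fix a Borel partition $Z_1,\dots,Z_R$ of $Z$ and $\eps\in(0,1)$. We construct $\pi'\ll\pi$ with first marginal $\alpha$ and the same integrals of all $\psi w_i$, and a Borel map $\iota$, such that
\begin{equation}\label{e:conc}
\pi'\{(x,z):\ z\in Z_{\iota(x)}\}\geq(1-\eps)^2.
\end{equation}

Put $p_j(x)=\kappa(x)(Z_j)$. Let $X_0\sim\alpha$. Given $X_0=x$, let $\xi_1,\dots,\xi_R$ be independent, where $\xi_j$ has law $\kappa(x)(\,\cdot\,|Z_j)$ if $p_j(x)>0$, and law $\kappa(x)$ otherwise. The law of $(X_0,\xi)$ is absolutely continuous with respect to $\alpha(dx)\lambda(L(x))^{\otimes R}$. Conditioning on $L$ shows that the latter measure vanishes on $\{x=F(\xi)\}$ for every Borel map $F$. Hence the conditional law $\alpha^\xi$ of $X_0$ given $\xi$ is a.s.\ atomless.

Let $\Theta$ be the set of Borel maps $\theta$ from $\X$ to the probability vectors in $\R^R$ such that $\theta_j=0$ wherever $p_j=0$. Define
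$$I^\xi(\theta):=\Big(\int\theta_j(x)\,w_i(x,\xi_j)\,\alpha^\xi(dx)\Big)_{i,j}.$$
For each $\xi$, the set $I^\xi(\Theta)$ is convex and finite-dimensional. A linear functional of $I^\xi(\theta)$ has the form $\int\sum_j\theta_jc_j\,d\alpha^\xi$. If it is maximal at $\theta=p$, then for $\alpha^\xi$-a.e.\ $x$ the numbers $c_j(x)$ with $p_j(x)>0$ coincide, so it is constant on $\Theta$. Thus $I^\xi(p)$ lies in the relative interior of $I^\xi(\Theta)$.

Take refining finite Borel partitions $\mathcal P_n$ of $\X$ that separate points. As $\alpha^\xi$ is atomless, $\E\sum_{D\in\mathcal P_n}\alpha^\xi(D)^2\to0$. Passing to a subsequence, we assume that these numbers are summable. Attach to each $D\in\mathcal P_n$ an independent uniform variable $U_{n,D}$ in $[0,1)$. For $x\in D$, let $\iota_n(x)$ be the first $j$ with $U_{n,D}<p_1(x)+\dots+p_j(x)$, and let $e^n_j=1_{\{\iota_n=j\}}$. Then $e^n\in\Theta$. For a Borel set $D'$, the variable $\int_{D'}(e^n_j-p_j)\,d\alpha^\xi$ is, given $\xi$, a sum of independent centered terms, with variance at most $\sum_D\alpha^\xi(D)^2$. It therefore tends to $0$ a.s. Let $D'$ run through a countable generating algebra. By Fubini's theorem we can fix the values of the $U_{n,D}$ so that, for a.e.\ $\xi$, $e^n\to p$ weak* in $L^\infty(\alpha^\xi)$. In particular, $I^\xi(e^n)\to I^\xi(p)$.

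There is a countable $\Theta_0\subset\Theta$ that is $L^1(\alpha^\xi)$-dense in $\Theta$ for every $\xi$. To obtain it, normalize the vectors $(q_j1_{\{p_j>0\}})_j$, where the $q_j$ are simple functions over the above algebra with positive rational values. The convex hull of $I^\xi(\Theta_0)$ is dense in $I^\xi(\Theta)$, so it contains its relative interior. Consequently, for a.e.\ $\xi$ and all large $n$, there is a finite convex combination $\theta'$ of elements of $\Theta_0$ with
$$I^\xi\big((1-\eps)e^n+\eps\theta'\big)=I^\xi(p).$$
Fix $n$ such that this is possible with probability at least $1-\eps$, and select the coefficients of $\theta'$ measurably in $\xi$. Set $\theta(\cdot,\xi)=(1-\eps)e^n+\eps\theta'$ on this event, and $\theta(\cdot,\xi)=p$ otherwise. Define
$$\pi'(f):=\E\sum_j\theta_j(X_0,\xi)\,f(X_0,\xi_j).$$
With $p$ in place of $\theta$, this formula gives $\pi$. Since $\theta_j=0$ where $p_j=0$, we have $\pi'\ll\pi$. The first marginal is $\alpha$, and conditioning on $\xi$ shows that the integrals of $\psi w_i$ are unchanged. Finally, \eqref{e:conc} holds with $\iota=\iota_n$.

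\emph{Step 2.} The measure $\pi'$ again satisfies the assumptions of the lemma. Apply Step 1 repeatedly, along refining finite partitions of $Z$ that separate points. At stage $k$, by Lusin's theorem, we obtain $\pi_k$ and a compact set $F_k\subset W$ with the following properties: $\pi_k(F_k)>1-2^{-k}$, all $w_i$ are continuous on $F_k$, and each $x$-section of $F_k$ lies in one member of the $k$th partition. Before the next stage, add $1_{F_k}$ to the list of the $w_i$. Then $\pi_l(F_k)>1-2^{-k}$ for all $l\geq k$.

Thus $(\pi_l)$ is tight, and a limit point $\pi_\infty$ satisfies $\pi_\infty(F_k)\geq1-2^{-k}$. By Tietze's theorem, $w_i$ agrees on $F_k$ with a continuous function having the same bound. Hence $\pi_\infty(\psi w_i)=\pi(\psi w_i)$ for bounded continuous $\psi$, and then for bounded Borel $\psi$. By the Borel--Cantelli lemma, $\pi_\infty$ is carried by $\liminf_kF_k\subset W$. Each $x$-section of this set has at most one point, so $\pi_\infty$ is induced by a map $\zeta$.
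\end{proof}

\begin{proposition}\label{p:pure}
Write $t=(x,u)\in\X\times[0,1]$ and $\hat\alpha(dt)=\alpha(dx)du$. Let $\nu$ be a kernel from $\X\times[0,1]$ to $\X$ with $\nu(t)\ll\lambda(L(x))$ a.s.\ for some kernel $\lambda$. Let $n(t)\geq0$ and $h(t,y)\in\R^{n(t)}$ be Borel, with $\nu(t)(h(t,\cdot))=0$ a.s. Let $W$ be a Borel set of full $\hat\alpha\otimes\nu$-measure.

Then there are a Borel map $t(x)=(x,u(x))$ and a kernel $\kappa'$ with $\alpha\kappa'=\hat\alpha\nu$ such that, for a.e.\ $x$, the function $h(t(x),\cdot)$ has mean zero under $\kappa'(x)$, and $\kappa'(x)$ is carried by finitely many points $y\in W_{t(x)}$ whose vectors $h(t(x),y)$ are affinely independent.
\end{proposition}

\begin{proof}
Let $W_n$ be the Borel set of $(t,y_0,\dots,y_n)$ such that $n(t)=n$, all $(t,y_i)$ lie in $W$, and $0$ lies in the convex hull of the $h(t,y_i)$. By Carath\'eodory's theorem, there are Borel convex weights $w_i$ on $W_n$ such that $\sum_iw_ih(t,y_i)=0$ and the vectors with positive weight are affinely independent. For a measure $\Lambda$ on $\bigsqcup_nW_n$, put
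$$I(\Lambda):=\int\delta_t\otimes\sum_iw_i\delta_{y_i}\,d\Lambda.$$
Consider those $\Lambda$ that satisfy $I(\Lambda)\leq\hat\alpha\otimes\nu$ and are absolutely continuous with respect to $\hat\alpha(dt)\nu(t)^{\otimes(n+1)}$ on each $W_n$. They have mass at most one, and the class is stable under increasing limits. So it has a maximal element $\Lambda$. Write
$$\hat\alpha\otimes\nu-I(\Lambda)=q(t)\,\hat\alpha(dt)\,\nu'(t)(dy),$$
with $\nu'$ a probability kernel. Where $q>0$, $h(t,\cdot)$ has mean zero under $\nu'(t)$.

The convex hull of $n+1$ independent samples from a centered law on $\R^n$ contains $0$ with positive probability. Indeed, relative to the span of the support, $0$ is interior to the convex hull of finitely many support points, and this persists when the points are moved slightly. So the claim holds for some finite number of samples, and Carath\'eodory's theorem reduces this number to $n+1$. Therefore
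$$\Lambda':=\sum_n\frac1{n+1}1_{W_n}\,q(t)\,\hat\alpha(dt)\,\nu'(t)^{\otimes(n+1)}$$
is nonzero unless $q=0$ a.s. Since $w_i\leq1$, we have $I(\Lambda+\Lambda')\leq\hat\alpha\otimes\nu$. By maximality, $I(\Lambda)=\hat\alpha\otimes\nu$.

View $\Lambda$ as a measure on $\X\times Z$, where $Z=\bigsqcup_n[0,1]\times\X^{n+1}$. Lemma~\ref{l:map} applies to $\Lambda$, the set $\bigsqcup_nW_n$, and the weights $w_i$ extended by zero. Let $\kappa'(x)$ be $\sum_iw_i\delta_{y_i}$, evaluated at $(x,\zeta(x))$. Taking $\psi=f(y_i)$ in \eqref{e:mom} and summing over $i$ gives $\alpha\kappa'=\hat\alpha\nu$.
\end{proof}

\subsection{A geometric lemma}

We write $|Y|$ for the Lebesgue measure of $Y$, and $\mathbb B$ for the closed unit ball.

\begin{lemma}\label{l:geo}
Let $m\geq1$, and let $Y\subset\R^m$ and $v:Y\to\R^m\setminus\{0\}$ be Borel. Suppose that for each finite $F\subset Y$ there are affine functions $\ell_x$, $x\in F$, with
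$$\ell_x(x\pm v(x))\geq\ell_{x'}(x\pm v(x)),\qquad\ell_x(x)>\ell_{x'}(x),\qquad x,x'\in F,\ x\neq x'.$$
Then $|Y|=0$.
\end{lemma}

\begin{proof}
Take a counterexample with $m$ minimal. After shortening $v$ and shrinking $Y$, we may assume that $|v|\leq1$, that $v$ is continuous, and that $Y$ is compact without isolated points.

Fix $0<\delta<|\mathbb B|$ and put $\theta=1/200$. Choose $r\in(0,1]$ such that each symmetric convex subset of $\mathbb B$ of volume at least $\delta$ contains $r\mathbb B$. Choose a finite $F\subset Y$ such that for each $x\in Y$ there are at least two points $x'\in F$ with
\begin{equation}\label{e:net}
|x-x'|\leq\theta r,\qquad|v(x)-v(x')|\leq r.
\end{equation}
Let $f=\max_{x\in F}\ell_x$. For $x\in\R^m$ and $t\geq0$, consider the symmetric compact convex set
$$M_t(x):=\{h\in\mathbb B:\ f(x+h)+f(x-h)-2f(x)\leq t\}.$$
We claim that
\begin{equation}\label{e:eng}
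y\in x+\tfrac18M_t(x)\quad\Longrightarrow\quad\tfrac14M_t(x)\subset M_t(y)\subset4M_t(x).
\end{equation}
After subtracting a supporting affine function at $x$, we have $0\leq f\leq t$ on $x+M_t(x)$. If $y-x$ and $h$ lie in $\frac12M_t(x)$, then $f(y+h)+f(y-h)-2f(y)\leq2t$, and convexity gives $h/2\in M_t(y)$. So the first inclusion holds whenever $y-x\in\frac12M_t(x)$. If $y-x\in\frac18M_t(x)$, it follows that $x-y\in\frac12M_t(y)$. Exchanging $x$ and $y$ gives the second inclusion.

Let $x\in F$. Then $v(x)\in M_0(x)$, and $f=\ell_x$ on $x+M_0(x)$. This set contains no other point of $F$, so $|M_0(x)|<\delta$ by \eqref{e:net}. The function $t\mapsto|M_t(x)|$ is right-continuous at $0$. It is continuous for $t>0$, because $M_t\subset M_{st}\subset sM_t$ for $s\geq1$, and it equals $|\mathbb B|$ for large $t$. Choose $t(x)$ with $|M_{t(x)}(x)|=\delta$.

Go through $F$ in order of decreasing $t(x)$, and keep $x$ if $x+\theta M_{t(x)}(x)$ is disjoint from the sets already kept. Denote the kept points by $x_i$, and put $M^i=M_{t(x_i)}(x_i)$. For each $x\in F$, the set $x+\theta M_{t(x)}(x)$ meets some $x_i+\theta M^i$ with $t(x_i)\geq t(x)$. Two applications of \eqref{e:eng} at a common point, with $t=t(x_i)$, give $M_{t(x)}(x)\subset16M^i$. Hence $x\in x_i+17\theta M^i$. By \eqref{e:net}, the sets $x_i+18\theta M^i$ cover $Y$. If $x\in Y\cap(x_i+18\theta M^i)$ and $x'$ is as in \eqref{e:net}, then $x'\in x_i+\frac18M^i$. So $v(x')\in4M^i$ by \eqref{e:eng}, and $v(x)\in5M^i$.

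By disjointness, the covering sets have total volume at most $18^m|Y+\mathbb B|$. So $Y$ fills at least the fraction $c:=18^{-m}|Y|/|Y+\mathbb B|$ of one of them. We have found $x^\delta\in Y$ and a symmetric compact convex set $M^\delta\subset\mathbb B$ of volume $\delta$ such that
$$Y^\delta:=\{h\in M^\delta:\ x^\delta+18\theta h\in Y\}$$
satisfies $|Y^\delta|\geq c|M^\delta|$, and $v(x^\delta+18\theta h)\in5M^\delta$ for $h\in Y^\delta$.

Let $\delta\to0$ along a sequence such that $x^\delta\to x^*$, and $M^\delta\to M^*$ and $Y^\delta\to Y^*$ in the Hausdorff metric. Since $|M^*|=0$, the span $\Sigma$ of $M^*$ has dimension $k<m$. The set $Y':=x^*+18\theta Y^*$ lies in $Y\cap(x^*+\Sigma)$, and $v(Y')\subset\Sigma$. In particular, $k\geq1$.

Let $P$ be the orthogonal projection onto $\Sigma$. Let $s$ be the largest $(m-k)$-volume of a fiber of $P$ in $M^\delta$, attained over $z$. By convexity, the fibers over $\frac12(z+PM^\delta)$ have volume at least $2^{k-m}s$. Writing $|\cdot|_k$ for the volume in $\Sigma$, we get
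$$s\,|PY^\delta|_k\geq|Y^\delta|\geq c\,|M^\delta|\geq c\,2^{-m}s\,|PM^\delta|_k.$$
Volume is upper semicontinuous on compact sets and continuous on compact convex sets. Hence $|Y^*|_k\geq c2^{-m}|M^*|_k>0$. Thus $Y'$ is a counterexample in dimension $k<m$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{t1}}\label{s:proof}

We use the following consequence of Kellerer's duality theorem \cite[Proposition 2.1]{BGMS}. For a Borel set $D\subset\X^R$, either there is an $\alpha$-null set that contains at least one coordinate of every point of $D$, or $D$ carries a nonzero measure whose marginals are all at most $\alpha$.

\begin{proof}[Proof of Proposition~\ref{p1}]
We keep $\kappa$ outside $E$. If $\dim L(\kappa(x))=0<m$, then $\kappa(x)$ is a Dirac mass. A Dirac mass that is a mixture of elements of the cells lies in a cell, and hence in $K(x)$. So such points form a null subset of $E$. We treat the two remaining parts of $E$ separately, normalizing $\alpha$ on each and redefining $\beta=\alpha\kappa$. We may thus assume that $\alpha$ is atomless, that $\alpha(E)=1$, and that either $\dim L(\kappa(x))=m$ a.s., or
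\begin{equation}\label{e:case}
\dim L(\kappa(x))\geq1\text{ a.s.\quad and\quad}\alpha\circ b^{-1}\text{ is absolutely continuous.}
\end{equation}
Write $S=\bigcup_iF_i\times V_i$, and put
$$S^n(x):=\{H\leq n\}\cap\bigcup\{V_i:\ i\leq n,\ x\in F_i\}.$$
These sets increase to $S_x$. As $n$ and $x$ vary, only countably many of them occur.

\emph{Step 1: a maximal plan.} Let $\cR$ be the set of sequences $\sigma=(\sigma_j)$ of sub-probability kernels with the following properties: $\bar\sigma:=\sum_j\sigma_j$ is a probability kernel, $\alpha\bar\sigma=\beta$, and a.s.\ each $\sigma_j(x)$ is zero or a positive multiple of an element of $O_j(x)$. By assumption, $\kappa=\bar\sigma$ for some $\sigma\in\cR$. The set $\cR$ is stable under countable convex combinations, and these only enlarge $L(\bar\sigma(x))$. Mixing the given element with a maximizing sequence, we obtain a maximizer $\sigma$ of $\int\dim L(\bar\sigma(x))\,\alpha(dx)$ such that
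$$L(x):=L(\bar\sigma(x))\supset L(\kappa(x)).$$
The map $L$ is Borel, since it is determined by the range of the matrix $\int(1,g)(1,g)^\top(1+|g|^2)^{-1}d\bar\sigma(x)$.

Write $\sigma_j=p_j\nu_j$, with $\nu_j$ a probability kernel. Where $p_j>0$, choose $\eta_j(x)>0$ with $2\eta_j\leq p_j$ and $\sigma_j(\phi_j)\leq-2\eta_j$. Replace $\sigma_j$ there by
$$\sigma_j+\sum_{l:\,p_l>0}\frac{2^{-j-l}(\eta_j\wedge\eta_l)}{\nu_j(H)+\nu_l(H)}\,(\nu_l-\nu_j).$$
By symmetry $\bar\sigma$ is unchanged, and $\sigma$ remains in $\cR$. Now, wherever $p_j(x)>0$,
\begin{equation}\label{e:eq}
L(\sigma_j(x))=L(x),\qquad\sigma_j(x)(\phi_j)\leq-\eta_j(x).
\end{equation}

\emph{Step 2: the conditional laws of $\alpha$ given $L$ are atomless.} Suppose not. Selecting atoms, we find a Borel set $F$ with $\alpha(F)>0$ on which $L$ is injective, $\dim L$ equals a constant $k$, and $p_j>0$ for a fixed $j$. Since $\alpha$ is atomless, $k<m$. So \eqref{e:case} holds, and $k\geq1$.

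For $x\in F$, consider the probability measures $\mu$ such that $\mu\leq n\,\sigma_j(x)|_{S^n(x)}$ for some $n$. Their means $\mu(g)$ form a convex subset of $L(x)$ whose closure contains the support of $\sigma_j(x)\circ g^{-1}$. The mean of a law lies in the relative interior of the convex hull of its support. Hence this convex set contains a neighborhood of $b(x)$ in $L(x)$. Choose linearly independent vectors $v_1(x),\dots,v_k(x)$ such that the points $b(x)\pm v_i(x)$ lie in this neighborhood. Denote these points by $z_s(x)$, $s\leq2k$, and choose corresponding measures $\mu_s(x)$. After shrinking $F$, there are $n$ and a Borel set $V\subset\{H\leq n\}$ such that $F\times V\subset S$ and, on $F$,
$$\mu_s(V)=1,\qquad\mu_s(g)=z_s,\qquad\sum_s\mu_s\leq n\sigma_j,\qquad\sigma_j(\phi_j)\leq-1/n.$$

An \emph{exchange} for $(x_1,\dots,x_R)\in F^R$ is an array $t_{ils}\geq0$ such that
$$\sum_it_{ils}=1\ \text{ for all }l,s,\qquad\sum_{l,s}t_{ils}\,(1,z_s(x_l))=2k\,(1,b(x_i))\ \text{ for all }i.$$
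Its \emph{gain} is $\sum t_{ils}1_{\{z_s(x_l)\notin L(x_i)\}}$. Let $D_R$ be the set of tuples that have an exchange with positive gain. For each tuple these exchanges form a $\sigma$-compact set, so $D_R$ is Borel \cite[Theorem 18.18]{Kechris}.

Suppose that $D_R$ carries a nonzero measure $\gamma$ with marginals at most $\alpha$. Select exchanges with positive gain, and define finite kernels $\tau^\pm$ by
$$\alpha\otimes\tau^+=\int\sum_{i,l,s}t_{ils}\,\delta_{x_i}\otimes\mu_s(x_l)\,d\gamma,\qquad\alpha\otimes\tau^-=\int\sum_{i,s}\delta_{x_i}\otimes\mu_s(x_i)\,d\gamma.$$
Then $\alpha\tau^+=\alpha\tau^-$. The measures $\tau^\pm(x)$ vanish for $x\notin F$ and are carried by $V$. They have the same mass, at most $2kR$, and the same integral of $g$. Moreover, $\tau^-\leq Rn\sigma_j$. For small $\eps>0$, replacing $\sigma_j$ by $\sigma_j+\eps(\tau^+-\tau^-)\geq\frac12\sigma_j+\eps\tau^+$ therefore gives an element of $\cR$. As the gains are positive, $\tau^+(x)$ charges $\{g\notin L(x)\}$ for a non-null set of $x$. This contradicts maximality.

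After removing a null set from $F$, we may thus assume that every $D_R$ is empty. Take distinct points $x_1,\dots,x_R\in F$. The exchange $t_{ils}=1_{\{i=l\}}$ maximizes the gain. By linear programming duality and complementary slackness, there are numbers $c_{ls}$ and affine functions $\ell_i$ such that
$$c_{ls}-\ell_i(z_s(x_l))\geq1_{\{z_s(x_l)\notin L(x_i)\}},\qquad c_{ls}=\ell_l(z_s(x_l)).$$
So $\ell_l\geq\ell_i$ at all the points $z_s(x_l)$. For $i\neq l$, the spaces $L(x_i)$ and $L(x_l)$ are distinct and have the same dimension, so one of these inequalities is strict. Averaging over $s$ gives $\ell_l(b(x_l))>\ell_i(b(x_l))$. In particular, $b$ is injective on $F$, and $b(F)$ is Borel. Lemma~\ref{l:geo}, with $v=v_1\circ(b|_F)^{-1}$, gives $|b(F)|=0$. This contradicts \eqref{e:case}.

\emph{Step 3: a dominated plan.} We first write
\begin{equation}\label{e:dec}
\sigma_j(x)=\sum_nr_{jn}(x)\,\mu_{jn}(x),
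\end{equation}
where $r_{jn}\geq0$, each $\mu_{jn}(x)$ is a probability measure carried by some $S^{n'}(x)$, and $\mu_{jn}(x)(g)$ is the orthogonal projection onto $L(x)$ of a point of $\mathbb Q^m$.

To do so, let $p_j(x)>0$. By \eqref{e:eq}, there is a first $n_0$ such that $\sigma_j|_{S^{n_0}}\neq0$ and $L(\sigma_j|_{S^{n_0}})=L(x)$. Then $\sigma_j$ is the sum of the measures
$$\sigma_j|_{S^{n_0+n}\setminus S^{n_0+n-1}}+2^{-n}\sigma_j|_{S^{n_0}},\qquad n\geq1.$$
Let $\mu$ be one of them, normalized. Under $\mu$, the map $g$ is bounded, with some mean $\bar z$ and a covariance $\Sigma$ that is invertible on $L(x)-\bar z$. For $z\in L(x)$ near $\bar z$,
$$\mu^z:=\big(1+\langle\Sigma^{-1}(z-\bar z),\,g-\bar z\rangle\big)\mu$$
is a probability measure with $\mu^z(g)=z$, and it depends affinely on $z$. Now $\bar z$ is a finite convex combination of nearby projections $z$ of rational points, and $\mu$ is the same combination of the $\mu^z$. This proves \eqref{e:dec}.

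Give the triple $(x,j,n)$ a label $c(x,j,n)$ consisting of $j$, the set $S^{n'}(x)$, the rational point, and a closed dyadic cube of side less than $\eta_j(x)$ that contains $\mu_{jn}(x)(\phi_j)$. There are countably many labels. Under the law $\alpha(dx)\,r_{jn}(x)\,\mu_{jn}(x)(dy)$ of $(x,j,n,y)$, let $\bar\mu(L,c)$ be the conditional law of $y$ given $L(x)$ and the label. Put
$$\tilde\sigma_j(x):=\sum_nr_{jn}(x)\,\bar\mu\big(L(x),c(x,j,n)\big).$$
Then $\sum_j\alpha\tilde\sigma_j=\beta$. Almost surely, $\bar\mu(L(x),c)$ is carried by the set $S^{n'}(x)\subset S_x$ of the label, it has the same integral of $g$ as $\mu_{jn}(x)$, and its integral of $\phi_j$ lies in the same cube. By \eqref{e:eq}, $\tilde\sigma\in\cR$. Moreover, $\tilde\sigma_j(x)\ll\lambda(L(x))$, where $\lambda(L)$ is a combination of all the $\bar\mu(L,c)$ with fixed positive weights.

\emph{Step 4: conclusion.} Choose a Borel index $j(x,u)$ such that the set $\{u\in[0,1]:j(x,u)=j\}$ has length $p_j(x)$. For $t=(x,u)$ and $j=j(t)$, put
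$$\nu(t):=\tilde\sigma_j(x)/p_j(x),\qquad h(t,y):=\big(g(y)-b(x),\ \phi_j(y)-\nu(t)(\phi_j)\big),$$
and let $W=\{(t,y):\nu(t)\in O_{j(t)}(x),\ y\in S_x\}$. By Steps 2 and 3, Proposition~\ref{p:pure} applies. It gives $\kappa'$ with $\alpha\kappa'=\beta$ such that, a.s., $\kappa'(x)$ lies in some cell $O_j(x)$ and is carried by finitely many points whose vectors $(g(y),\phi_j(y))$ are affinely independent. By Definition~\ref{d1}, $\kappa'(x)\in K(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
``$\Longrightarrow$''. If $K$ is feasible, so is $\cco K$, and Lemma~\ref{l1}(i) gives the inequality.

``$\Longleftarrow$''. By Lemma~\ref{l1}(i), $\beta=\alpha\kappa$ for a kernel $\kappa$ of $\cco K$. This kernel is regular, so $K$ is feasible by Proposition~\ref{p1}.
\end{proof}

\section{Result for bounded increments}

Let $\X=\R^d$, $\Omega=\X^{N+1}$ and $H=1$, and let $a_0,\dots,a_{N-1}\geq0$ be bounded continuous functions. Following \cite[Example 2.2]{BZZ}, let $\Gamma_\infty(x)$ be the set of martingale laws starting from $x$ such that
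$$|X_{n+1}-X_n|\leq a_n(X_n),\qquad n=0,\dots,N-1.$$
Let $\Gamma_k(x)$ consist of those laws under which, for each $n$, the conditional law of $X_{n+1}$ given $(X_0,\dots,X_n)$ is carried by at most $k$ points.

\begin{theorem}\label{t3}
\begin{itemize}
\item[(i)] Let $d=1$ and $k\geq3$, and let $\alpha$ be atomless with a finite first moment. Then \eqref{e1} holds for $\Gamma_k$ and every $\beta$.
\item[(ii)] Let $N=1$, and either $d=1$ and $k=2$, or $d\geq2$ and $k\geq d+1$. Then \eqref{e1} fails for $\Gamma_k$, for some $a_0$ and some compactly supported $\alpha,\beta$ with $\alpha$ absolutely continuous.
\end{itemize}
\end{theorem}

\begin{remark}
The failure in (ii) is caused by the boundary of the domain. Let $N=1$, let $\alpha$ be as in Theorem~\ref{t2} with a finite first moment, and suppose that the inequality in \eqref{e1} holds for $\Gamma_\infty$. Apply Proposition~\ref{p1} to the resulting coupling, with the weight $1+|y|$, the open set $S=\{|y-x|<a_0(x)+\eps\}$ and the single cell $\cM(x)$. It follows that $d+1$ states suffice once $a_0$ is replaced by $a_0+\eps$, for any $\eps>0$.
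\end{remark}

Part (i) rests on the following proposition.

\begin{proposition}\label{p:three}
Let $\alpha$ be an atomless probability measure on a Polish space, and let $l\leq r$ be real Borel functions on it. Let $\kappa$ be a kernel into $\R$ such that $\kappa(x)$ is carried by $[l(x),r(x)]$ and $\alpha\kappa$ has a finite first moment. Then there is a kernel $\kappa'$ with $\alpha\kappa'=\alpha\kappa$ such that, a.s., $\kappa'(x)$ has the same mean as $\kappa(x)$ and is carried by at most three points of $[l(x),r(x)]$.
\end{proposition}

\begin{proof}
By a Borel isomorphism, we may assume that the source space is $\R$. We keep $\kappa(x)$ if its restriction to $(l(x),r(x))$ is carried by at most one point. So we may assume that this never happens. Let $\mathcal A$ be the countable set of atoms of $\alpha\circ l^{-1}$. The set
$$S:=\{(x,y):\ l(x)<y<r(x)\}\cup\{(x,y):\ y=l(x)\in\mathcal A\}$$
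is a countable union of Borel rectangles. We first remove the mass $p(x):=\kappa(x)(\{l(x)\})$ on the set where $p>0$ and $l\notin\mathcal A$.

For each such $x$, choose a compact interval $V\subset(l(x),r(x))$ with rational endpoints such that $\kappa(x)|_V$ is not carried by one point. There are rationals $v_0<v_1$ and $\delta>0$, and laws $\nu_0(x),\nu_1(x)$ on $V$ with means $v_0,v_1$, such that
$$\delta(\nu_0(x)+\nu_1(x))\leq\kappa(x),\qquad|l(x)|\leq1/\delta.$$
Split the set into countably many Borel pieces on which $(V,v_0,v_1,\delta)$ is constant. Split further so that $l$ varies by at most $\eta$ on each piece, where $\eta=\eta(v_0,v_1,\delta)\in(0,1)$ is chosen below.

Let $F$ be a piece with $\alpha(F)>0$. Under the normalized measure $p\,\alpha|_F$, the function $l$ has a continuous distribution function $\Phi$. So $u=\Phi(l)$ is uniform, and the quantile function $\Phi^{-1}$ is strictly increasing. With $\chi(u)=u+\eta u(1-u)$, put
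$$\tilde l:=\Phi^{-1}(\chi(u)),\qquad\tilde p:=p\,\chi'(u).$$
A change of variables gives $\int_F\tilde p\,\delta_{\tilde l}\,d\alpha=\int_Fp\,\delta_l\,d\alpha$. Almost surely on $F$,
$$l<\tilde l\leq\min V<r,\qquad\tilde l-l\leq\eta,\qquad|\tilde p-p|\leq\eta.$$
Define $c_0,c_1$ by $c_0+c_1=p-\tilde p$ and $c_0v_0+c_1v_1=pl-\tilde p\tilde l$. Then $\int_Fc_i\,d\alpha=0$. Since $|pl-\tilde p\tilde l|\leq\eta(2+1/\delta)$, we can choose $\eta$ so that $|c_i|\leq\delta$. Let $\bar\nu_i$ be the $\alpha$-average of $\nu_i$ over $F$, and replace $\kappa$ on $F$ by
$$\kappa-p\,\delta_l+\tilde p\,\delta_{\tilde l}+\sum_{i=0,1}\big((\delta+c_i)\bar\nu_i-\delta\nu_i\big).$$
This is a probability kernel with the same means and the same integral over $F$. It is carried by $(l,r]$.

After doing this on every piece, we have $\kappa=q\kappa_1+(1-q)\delta_r$, where $q>0$ and $\kappa_1(x)(S_x)=1$. Apply Proposition~\ref{p1} to $\kappa_1$ and the normalized measure $q\alpha$, with the weight $1+|y|$. Here $m=1$, $g=\mathrm{id}$, $b=\kappa_1(g)$, the only cell is $\cM(x)$, and $K(x)$ consists of the laws in $\cM(x)$ carried by at most two points. This replaces $\kappa_1$ by a kernel of $K$, and $r(x)$ is the third point.
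\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
(i) Only ``$\Longleftarrow$'' needs a proof. Since $f^{\Gamma_\infty}\leq f^{\Gamma_k}$, the inequality holds for $\Gamma_\infty$. Each $\Gamma_\infty(x)$ is convex and compact, so Lemma~\ref{l1}(i) gives a $\Gamma_\infty$-admissible law $P$ with marginals $\alpha$ and $\beta$. Let $\kappa_n$ be the conditional law of $X_{n+1}$ given $X_n$ under $P$.

Suppose that we have built a trinomial admissible law of $(X_0,\dots,X_n)$ with the same one-dimensional marginals as $P$. It is atomless, because $\alpha$ is. Apply Proposition~\ref{p:three} to this law, the kernel $\kappa_n(x_n)$, and the endpoints $x_n\pm a_n(x_n)$. This extends the law to time $n+1$, and we conclude by induction.

(ii) Write $a=a_0$. For $k\geq d+1$, both $f^{\Gamma_k}(x)$ and $f^{\Gamma_\infty}(x)$ are the value at $x$ of the convex envelope of $f$ on the closed ball of radius $a(x)$ around $x$. It is therefore enough to find marginals with a unique $\Gamma_\infty$-admissible coupling, whose conditional laws have more than $k$ atoms.

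\emph{The case $d=1$, $k=2$.} Let $a=4$, let $\alpha$ be uniform on $[0,1]$, and put
$$\kappa(x)=\tfrac{2-x}8\,\delta_{x-4}+\tfrac12\,\delta_{-x}+\tfrac{2+x}8\,\delta_{x+4},\qquad\beta=\alpha\kappa.$$
The coupling $\alpha\otimes\kappa$ is admissible. On the three intervals $[-4,-3]$, $[-1,0]$, $[4,5]$ that carry $\beta$, let $s(y)$ equal $y+4$, $-y$, $y-4$, respectively. Put
$$\Psi(x,y):=(x-s(y))(2y+x+s(y))=x^2+2xy-2ys(y)-s(y)^2.$$
The integral of $\Psi$ is the same under all martingale couplings of $\alpha$ and $\beta$, and it vanishes under $\alpha\otimes\kappa$. Let $x\in[0,1]$ and $|y-x|\leq4$. On the first interval, $x\leq s(y)$ and the second factor is negative. On the second, $\Psi=(x-s(y))^2$. On the third, $x\geq s(y)$ and the second factor is positive. So $\Psi\geq0$, with equality only if $x=s(y)$. Every admissible coupling thus satisfies $X_0=s(X_1)$, and equals $\alpha\otimes\kappa$.

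\emph{The case $d\geq2$.} The construction is suggested by Nikodym sets for circles \cite{CC}. Take distinct unit vectors $e_0,\dots,e_k$ with $0$ in the interior of their convex hull. We construct a compact set $F$ with $|F|>0$, a continuous function $a$ on $F$ close to $1$, and continuous unit vector fields $u_i$ on $F$ close to $e_i$, such that $y_i(x):=x+a(x)u_i(x)$ satisfies
\begin{equation}\label{e:nik}
|y_i(x)-x'|\neq a(x'),\qquad x,x'\in F,\ x\neq x'.
\end{equation}
Start with $F=[0,1]^d$, $a=1$ and $u_i=e_i$, and treat the pairs $(i,n)$, $n\geq1$, one after another. At the step $(i,n)$, remove a set of small measure so that $F$ becomes a finite disjoint union of small compact sets $F_l$, of diameter less than $1/n$. Choose distinct points $z_l$ close to $y_i(F_l)$, and redefine
$$a(x):=|z_l-x|,\qquad u_i(x):=(z_l-x)/a(x),\qquad x\in F_l.$$
By uniform continuity, this change can be made as small as we wish. Next, remove from $F$ thin open neighborhoods of the hyperplanes $\{x:|x-z_l|=|x-z_{l'}|\}$, $l\neq l'$. Now \eqref{e:nik} holds for this $i$ whenever $|x-x'|\geq1/n$, with a positive margin by compactness. Make all later changes so small that half of this margin survives, that the changes have a small sum, and that the removed measures add up to less than $1/2$. The limit objects satisfy \eqref{e:nik}. Extend $a$ to a bounded nonnegative continuous function on $\R^d$.

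As $u_i$ is close to $e_i$, the points $y_i(x)$ are distinct, and there are positive Borel convex weights $w_i$ with $\sum_iw_iu_i=0$. Let $\alpha$ be uniform on $F$, $\kappa=\sum_iw_i\delta_{y_i}$ and $\beta=\alpha\kappa$. Every admissible coupling satisfies
$$\E|X_1-X_0|^2=\beta(|y|^2)-\alpha(|x|^2)=\alpha(a^2),$$
and hence $|X_1-X_0|=a(X_0)$ a.s. By \eqref{e:nik}, for $\beta$-a.e.\ $y$ there is exactly one $x\in F$ with $|y-x|=a(x)$. So the only admissible coupling is $\alpha\otimes\kappa$, and its conditional laws have $k+1$ atoms.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{l1}}

\begin{proof}
(i) ``$\Longrightarrow$''. Every kernel $\kappa$ of $\cco\Delta$ satisfies $f^\Delta\leq\kappa(\cdot)(f)$ a.s.

``$\Longleftarrow$''. Taking $f=H$, we find a kernel $\kappa_0$ of $\Delta$ with $\alpha\kappa_0\in\kP_H$. Let $\mathcal D$ be the convex set of all $\alpha\kappa\in\kP_H$ with $\kappa$ a kernel of $\cco\Delta$. For $f\in\kC_H$ and $n\geq1$, choose a kernel $\kappa$ of $\Delta$ with
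$$\kappa(x)(f)\leq\min\{\kappa_0(x)(f),\ (f^\Delta(x)\vee(-n))+1/n\}.$$
The kernel equal to $\kappa$ on $\{\kappa(\cdot)(H)\leq k\}$, and to $\kappa_0$ elsewhere, gives an element of $\mathcal D$. Letting $k\to\infty$ and then $n\to\infty$, monotone convergence yields
$$\inf_{\mu\in\mathcal D}\mu(f)\leq\alpha(f^\Delta)\leq\beta(f).$$
By the Hahn--Banach theorem, there are kernels $\kappa_n$ of $\cco\Delta$ with $\alpha\kappa_n\to\beta$ in $\kP_H$.

Along a subsequence, $\alpha\otimes\kappa_n$ converges weakly to some $\alpha\otimes\kappa$ with $\alpha\kappa=\beta$. The first marginal is fixed, and $H$ is uniformly integrable under $(\alpha\kappa_n)$. Hence $\kappa_n(\cdot)(f)\to\kappa(\cdot)(f)$ weakly in $L^1(\alpha)$ for each $f\in\kC_H$. Countably many such $f$ generate the topology of $\kP_H$. By Mazur's lemma and a diagonal argument, suitable convex combinations of the $\kappa_n$ converge to $\kappa$ in $\kP_H$, $\alpha$-a.s. So $\kappa$ is a kernel of $\cco\Delta$.

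(ii) Let $\nu_n\to\nu$ in $\kP_H$, where $\nu_n$ is the barycenter of a finitely supported law $\Lambda_n$ on $\Delta(x)$. The measures $H\nu_n$ are bounded and tight. So there is a function $\psi:\X\to[1,\infty]$ with compact sublevel sets such that $\sup_n\nu_n(\psi H)<\infty$. The sets $\{\mu:\mu(\psi H)\leq c\}$ are compact in $\kP_H$, so $(\Lambda_n)$ is tight by Markov's inequality. Any limit point is carried by the closure of $\Delta(x)$. Testing with bounded continuous functions shows that its barycenter is $\nu$.
\end{proof}

\end{document}
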